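\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\J}{\mathcal J}
\newcommand{\xs}{x^\star}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\av}[1]{\mathrm{Av}\big[#1\big]}

\title{Uniform Lipschitz Bounds for Unrolled Splitting Algorithms\\ and the Derivative of the Solution They Select}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study solvable semialgebraic parametric monotone inclusions, treated by an averaged iteration such as forward--backward or Douglas--Rachford splitting. We prove that, outside a lower-dimensional semialgebraic set of parameters, the iterates are locally Lipschitz in the parameter and the initial point, with a constant independent of the number of iterations. No strong monotonicity, uniqueness, error bound or nondegeneracy is assumed. The selected solution, which need not be semialgebraic, is therefore locally Lipschitz there. The Jacobians returned by automatic differentiation stay bounded and converge weakly to its derivative. After a projection they converge pointwise. The limit obeys the chain rule along absolutely continuous curves and is a conservative Jacobian on a dense open set. An example shows that the projection cannot be omitted.
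\end{abstract}

\noindent\textbf{Keywords.} Monotone inclusion, averaged operator, automatic differentiation, unrolling, conservative Jacobian, Lipschitz selection.

\noindent\textbf{AMS subject classifications.} 47H05, 49J52, 49K40, 65K15, 14P10.

\section{Introduction}

Let $\A_\theta$ and $\B_\theta$ be maximal monotone operators on $\R^n$ depending on a parameter $\theta$. The inclusion
\begin{equation}\label{eq:incl}
0\in\A_\theta(x)+\B_\theta(x)
\end{equation}
is usually solved by a splitting algorithm
\begin{equation}\label{eq:iter}
x_{k+1}=H(\theta,x_k),
\end{equation}
where $H(\theta,\cdot)$ is averaged. If \eqref{eq:incl} is solvable, the iterates converge to a fixed point $\xs(\theta,x_0)$, from which a solution is read off. When there are several solutions, the algorithm decides which one is returned.

Optimization layers and hyperparameter tuning require the derivative of $\xs$, and a common way to approximate it is to differentiate \eqref{eq:iter}. We ask whether this derivative exists, whether the derivatives of the iterates can explode, and whether they can converge to a wrong value. Existing answers rest on regularity of the solution, as we now recall.

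\paragraph{Variational analytic methods} Strong regularity \cite{Rob} and protodifferentiability \cite{AR} give Lipschitz continuity and directional derivatives of solution mappings. These methods describe the solution set. They do not describe the point of that set reached by an algorithm.

\paragraph{Nonsmooth implicit differentiation} Our starting point is the work of Bolte, Pauwels and Silveti-Falls \cite{BPS}. Using the implicit function theorem of \cite{BLPS}, they prove path differentiability of the solution to \eqref{eq:incl} under strong monotonicity. They also show that their method stops there: its invertibility condition can fail even under quadratic growth. They leave other splittings as a question. In the smooth nonconvex setting, Arbel and Mairal \cite{AM} differentiate the limit of gradient flow under a parametric Morse--Bott condition; see also \cite{BLPV}.

\paragraph{Iterative differentiation} Convergence of the derivatives of \eqref{eq:iter} is classical for smooth contractions \cite{Gil}, with recent nonasymptotic estimates in \cite{MKO}. Nonsmooth contractions are treated in \cite{BPV,GPS}. The analysis of \cite{MO} uses partial smoothness together with nondegeneracy and positive definiteness conditions. All these hypotheses force linear convergence of the iterates. They may fail at every parameter of a structured family, for instance a family of semidefinite programs without strict complementarity. We know of no published bound on the derivatives, uniform in $k$, that covers arbitrary such families.

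\paragraph{The approach} Differentiating \eqref{eq:iter} in a parameter direction $e$ gives $d_{k+1}=V_kd_k+U_ke$ with $\|V_k\|\le1$. By itself this only yields $|d_k|=O(k)$. We construct a Lipschitz vector field $\xi$ such that $\xi(x_k)$ satisfies the same recursion up to an error $O(|x_{k+1}-x_k|)$. Thus a change of parameter acts like a change of variables, up to an error controlled by the length of the orbit. No linear system is inverted.

The idea of such fields comes from Lipschitz stratifications \cite{Mos} and bi-Lipschitz contact equivalence \cite{RV}; the former are applied to subgradient methods in \cite{LS}. We build the fields on finite sets by Puiseux expansion, then apply the selection theorem of Fefferman and Shvartsman \cite{FS}.

\paragraph{Main results} Theorem~\ref{thm:main} partitions the parameter space into finitely many cells, on each of which the iterates are locally Lipschitz uniformly in $k$. On the open cells, which have full measure, automatic differentiation remains bounded for every initial point. It converges weakly to the derivative of $\xs$, and its pointwise limit is correct at almost every point where it exists. Theorem~\ref{thm:path} gives an exact formula for the derivative and proves path differentiability on a dense open set. Proposition~\ref{prop:counter} shows that weak convergence cannot be improved to almost everywhere convergence.

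\subsection{Organization of the Paper}
Section~\ref{sec:back} collects the tools. Section~\ref{sec:main} proves the uniform bound, and Section~\ref{sec:path} treats pointwise convergence and path differentiability. Applications follow in Section~\ref{sec:appl} and closing comments in Section~\ref{sec:concl}. The Appendix proves an estimate on the length of orbits.

\section{Background}\label{sec:back}

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $B_R$ for the closed ball of radius $R$ about $0\in\R^n$. The tangent space to a manifold $\Sigma$ at $\sigma$ is $T_\sigma\Sigma$.

\subsection{Averaged operators and conservative calculus}

A map $H\colon\R^n\to\R^n$, with residual $F=\Id-H$, is \emph{averaged} if for some $\nu\in(0,1]$ and all $x,y$,
\begin{equation}\label{eq:avg}
|H(x)-H(y)|^2+\nu|F(x)-F(y)|^2\le|x-y|^2 .
\end{equation}
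It is \emph{firmly nonexpansive} if $\nu=1$. Expanding the squares gives
\begin{equation}\label{eq:mono}
0\le2\ip{x-y,F(x)-F(y)}\le(1+1/\nu)\big(|x-y|^2-|H(x)-H(y)|^2\big).
\end{equation}
If $H$ has a fixed point, every orbit converges to one, and both $|F(x_k)|$ and the distance to any fixed point are nonincreasing \cite{BC}.

A \emph{conservative Jacobian} of a locally Lipschitz map $G$ is a locally bounded set-valued map $\J_G$, with nonempty values and closed graph, such that along each absolutely continuous curve $z$,
\begin{equation}\label{eq:chain}
\text{for almost every }r,\qquad (G\circ z)'(r)=Jz'(r)\quad\text{for all }J\in\J_G(z(r)).
\end{equation}
If one exists, $G$ is \emph{path differentiable}. We use three facts from \cite{BP}. Conservative Jacobians compose by matrix multiplication. They reduce to the derivative almost everywhere. Finally, if $G$ and $\J_G$ are semialgebraic, the domain has a finite partition into semialgebraic $C^1$ manifolds $M$, called strata, on which $G$ is $C^1$ and
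\begin{equation}\label{eq:proj}
Jv=D(G|_M)(z)\,v\qquad(z\in M,\ v\in T_zM,\ J\in\J_G(z)).
\end{equation}
The Clarke Jacobian of a locally Lipschitz semialgebraic map is such a $\J_G$.

\subsection{Semialgebraic geometry and Lipschitz selections}

We freely use cell decomposition, semialgebraic choice and Sard's theorem \cite{DM}. A \emph{cell} means a semialgebraic $C^1$ cell. It is a locally closed submanifold, semialgebraically diffeomorphic to an open subset of some $\R^d$. We need two forms of Puiseux expansion.

\begin{itemize}
\item[(P1)] Let $g\colon\Omega\times(0,1)\to\R$ be semialgebraic, with $\Omega\subset\R^d$ open and nonempty. There are an open ball $\Omega'\subset\Omega$ and $r_0>0$ such that, on $\Omega'\times(0,r_0)$, either $g=0$ or $g(\omega,r)=r^qu(\omega,r^{1/m})$. Here $q\in\mathbb Q$, $m\ge1$ is an integer, and $u$ is analytic and nonvanishing near $\overline{\Omega'}\times[0,r_0^{1/m}]$ \cite{Paw}. In particular, $|\nabla_\omega g|\le C|g|$ on $\Omega'\times(0,r_0)$.
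\item[(P2)] A semialgebraic function $g$ of one variable is either zero near $0^+$ or has an expansion $g_0s^q+\cdots$ that can be differentiated termwise. In particular, $sg'$ and $s^2g''$ tend to $0$ if $g$ is bounded. Only finitely many leading exponents $q$ occur in a semialgebraic family \cite{Mil}.
\end{itemize}

\begin{lemma}[Generic local bounds]\label{lem:generic}
Let $\Omega$ be a cell and let $C\colon\Omega\times[1,\infty)\to[0,\infty]$ be semialgebraic and nondecreasing in its second variable. Suppose that each $C(\cdot,R)$ is finite on a dense set. Then all the functions $C(\cdot,R)$ are locally bounded on a common dense open semialgebraic subset of $\Omega$.
\end{lemma}
\begin{proof}
By cell decomposition, the set of points near which $C(\cdot,R)$ is unbounded is nowhere dense. These sets increase with $R$, so their union is meagre. The union is also semialgebraic, hence nowhere dense. Remove its closure.
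\end{proof}

\begin{theorem}[Finiteness principle \cite{FS}]\label{thm:FS}
Let $X$ be a metric space and let $K(x)\subset\R^n$, $x\in X$, be nonempty compact convex sets. Put $N=2^n$. Suppose that $K$ has a $C$-Lipschitz selection on every subset of $X$ with at most $N$ points. Then $K$ has a $c_nC$-Lipschitz selection on $X$, where $c_n$ depends only on $n$.
\end{theorem}

\section{Solutions selected by averaged iterations}\label{sec:main}

\subsection{Assumptions and automatic differentiation}

\begin{assumption}\label{ass}
The set $\Theta\subset\R^p$ is open and semialgebraic. The map $H\colon\Theta\times\R^n\to\R^n$ is semialgebraic and locally Lipschitz. Each $H_\theta=H(\theta,\cdot)$ is averaged and has a fixed point.
\end{assumption}

Put $F_\theta=\Id-H_\theta$. Fix a semialgebraic conservative Jacobian $\J_H$ whose elements $[U\ V]$, split according to $(\theta,x)$, satisfy $\|V\|\le1$. The Clarke Jacobian always qualifies, and so do the chain rule formulas of Section~\ref{sec:appl}.

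For $z=(\theta,x)$, set $x_k(z)=H_\theta^k(x)$ and $\xs(z)=\lim_kx_k(z)$. An \emph{AD sequence at $z$} is a sequence of matrices satisfying
\[
J_0=[0\ \ \Id],\qquad J_{k+1}=V_kJ_k+[U_k\ \ 0],\qquad [U_k\ V_k]\in\J_H(\theta,x_k(z)).
\]
The set $\J_k(z)$ of possible values of $J_k$ defines a conservative Jacobian of $x_k$.

\subsection{A change of parameter is almost a change of variables}

\begin{proposition}[Lipschitz fields]\label{prop:field}
Under Assumption~\ref{ass}, every semialgebraic set $Z\subset\Theta\times\R^n$ has a finite partition into cells $\Sigma$ with the following property. Given a compact $Q\subset\Sigma$ and $R\ge1$, there is $C$ such that, for each $\sigma=(\theta,c)\in Q$ and each $(e,w)\in T_\sigma\Sigma$ of norm at most one, some $C$-Lipschitz map $\xi\colon B_R\to\R^n$ satisfies
\begin{equation}\label{eq:field}
|\xi(x)-w|\le C|x-c|,\qquad |Ue+V\xi(x)-\xi(x)|\le C|F_\theta(x)|
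\end{equation}
for all $x\in B_R$ and all $[U\ V]\in\J_H(\theta,x)$.
\end{proposition}

\begin{proof}
The property is trivial for points and passes to subcells. By induction on dimension, it suffices to prove it on a dense open semialgebraic subset of a given cell. Parametrize this cell by $\omega\mapsto(\theta(\omega),c(\omega))$, with $\omega$ in an open cell $\Omega\subset\R^d$. Taking linear combinations of fields, we may restrict to $(e,w)=(\partial\theta,\partial c)$, where $\partial$ is one partial derivative in $\omega$.

Let $K_C(\omega,x)$ be the set of values $\xi(x)$ allowed by \eqref{eq:field}. It is compact and convex. Call a tuple $(y_1,\dots,y_N)$ \emph{$C$-good at $\omega$} if there are $\xi_i\in K_C(\omega,y_i)$ with $|\xi_i-\xi_j|\le C|y_i-y_j|$ for all $i,j$. Let $C(\omega,R)$ be the infimum of the constants $C$ for which all tuples in $B_R^N$ are $C$-good. This function is semialgebraic and nondecreasing in $R$.

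Suppose that $C(\cdot,R)=\infty$ on a nonempty open set. Semialgebraic choice gives tuples $y_i(\omega,r)$, $0<r<1$, that are not $(1/r)$-good at $\omega$. Apply (P1) successively to the coordinates of
\begin{equation}\label{eq:list}
y_i-c,\qquad y_i-y_j,\qquad F_{\theta(\omega)}(y_i),
\end{equation}
and to the functions $\mathbf 1_M(\theta(\omega),y_i)$, where $M$ ranges over the strata in \eqref{eq:proj} for $\J_H$. On some $\Omega'\times(0,r_0)$, each $(\theta,y_i)$ is then $C^1$ with values in a single stratum. Moreover, each map $g$ in \eqref{eq:list} satisfies $|\partial g|\le C_0|g|$, with $C_0$ independent of $r$.

Put $\xi_i=\partial y_i$. The vector $(e,\xi_i)$ is tangent to the stratum of $(\theta,y_i)$, so \eqref{eq:proj} gives
\[
Ue+V\xi_i-\xi_i=-\partial\big[F_{\theta(\omega)}(y_i)\big]\qquad\text{for all }[U\ V]\in\J_H(\theta,y_i).
\]
Hence the tuple is $C_0$-good, which is a contradiction for small $r$.

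Lemma~\ref{lem:generic} now bounds $C(\cdot,R)$ on compact subsets of a dense open semialgebraic set independent of $R$. Theorem~\ref{thm:FS}, with $X=B_R$, provides $\xi$.
\end{proof}

\begin{lemma}[Transport of tangent vectors]\label{lem:transport}
Let $R,C,(\theta,c),(e,w)$ be as in Proposition~\ref{prop:field}, and let $(x_i)$ be an orbit of $H_\theta$ in $B_R$. Suppose that $d_{i+1}=V_id_i+U_ie$ for $k\le i<m$, with $[U_i\ V_i]\in\J_H(\theta,x_i)$. Put $\Phi=V_{m-1}\cdots V_k$. Then
\[
|d_m-w-\Phi(d_k-w)|\le C\Big(|x_k-c|+|x_m-c|+2\sum_{i=k}^{m-1}|x_{i+1}-x_i|\Big).
\]
\end{lemma}
\begin{proof}
The vectors $r_i=d_i-\xi(x_i)$ satisfy
\[
r_{i+1}-V_ir_i=\big(U_ie+V_i\xi(x_i)-\xi(x_i)\big)+\big(\xi(x_i)-\xi(x_{i+1})\big).
\]
Each bracket has norm at most $C|x_{i+1}-x_i|$. Since $\|V_i\|\le1$, we get $|r_m-\Phi r_k|\le2C\sum_i|x_{i+1}-x_i|$. Use the first inequality in \eqref{eq:field} at $x_k$ and $x_m$.
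\end{proof}

\subsection{The iterates are uniformly Lipschitz}

To use Lemma~\ref{lem:transport} we need a bound on the length of orbits. For descent methods, finite length follows from the \L ojasiewicz inequality \cite{ABS}, but here there is no objective function. Convergence rates under H\"older error bounds are given in \cite{BLT}. We need summable steps and uniformity in $\theta$, so we prove the following estimate in the Appendix.

\begin{proposition}[Uniform length]\label{prop:length}
Under Assumption~\ref{ass}, there are $\beta>0$ and a finite partition of $\Theta$ into cells $S$ such that, for each compact $Q\subset S\times\R^n$, some constant $C$ satisfies
\[
|x_k(z)|\le C,\qquad |x_{k+1}(z)-x_k(z)|\le C(k+1)^{-1-\beta}\qquad(z\in Q,\ k\ge0).
\]
\end{proposition}

\begin{theorem}[Uniform Lipschitz bound and weak convergence]\label{thm:main}
Under Assumption~\ref{ass}, there are $\beta>0$ and a finite partition of $\Theta$ into cells $S$ with the following properties.
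\begin{enumerate}
\item[(i)] For each compact $Q\subset S\times\R^n$ there is $C$ such that
\[
|x_k(z)-\xs(z)|\le C(k+1)^{-\beta},\qquad |J_k(e,d)|\le C|e|+|d|
\]
for all $k$, all $z=(\theta,x)\in Q$, all $(e,d)\in T_\theta S\times\R^n$ and all AD sequences at $z$.
\item[(ii)] The maps $x_k$ and $\xs$ are locally Lipschitz on $S\times\R^n$, with constants independent of $k$.
\item[(iii)] If $z\colon[0,1]\to S\times\R^n$ is absolutely continuous, then $(x_k\circ z)'\to(\xs\circ z)'$ weakly in $L^1$. For almost every $r$, every AD sequence at $z(r)$ satisfies
\[
(\xs\circ z)'(r)\in\operatorname{conv}\{\text{cluster points of }J_kz'(r)\}.
\]
\item[(iv)] Let $\Theta_0$ be the union of the open cells. Then $Dx_k\to D\xs$ weakly-$*$ in $L^\infty$ on compact subsets of $\Theta_0\times\R^n$. At almost every point of this set, $D\xs$ lies in the convex hull of the cluster points of $(J_k)$.
\end{enumerate}
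\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:field} to $Z=\Theta\times\{0\}$, and take a common refinement with the partition of Proposition~\ref{prop:length}.

(i) The first estimate follows by summing the steps. Orbits starting in $Q$ stay in some ball $B_R$ and have length at most some $L$. For a unit vector $e\in T_\theta S$, Lemma~\ref{lem:transport} with $c=w=0$ and initial index $0$ gives $|J_m(e,0)|\le2C(R+L)$ for all $m$. Also $|J_m(0,d)|\le|d|$, since $\|V_i\|\le1$.

(ii) Integrate \eqref{eq:chain} for $\J_k$ along segments in a chart of $S\times\R^n$, use (i), and let $k\to\infty$.

(iii) Put $d_k=(x_k\circ z)'$ and $d=(\xs\circ z)'$. These functions are dominated by a fixed multiple of $|z'|$, and $\int_Id_k\to\int_Id$ for every interval $I$. This implies weak convergence in $L^1$. By Fatou's lemma, for each $u\in\mathbb Q^n$ and each measurable $E$,
\[
\int_E\ip{u,d}\le\int_E\limsup_k\,\ip{u,d_k}.
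\]
So almost everywhere, $\ip{u,d}\le\limsup_k\ip{u,d_k}$ for all rational $u$. The right side is the support function of the compact set of cluster points of $(d_k)$, so $d$ lies in its convex hull. Outside a null set, $d_k(r)=Jz'(r)$ for all $k$ and all $J\in\J_k(z(r))$.

(iv) The maps $Dx_k$ are locally uniformly bounded and converge to $D\xs$ as distributions, which gives weak-$*$ convergence. Since $\J_k=\{Dx_k\}$ almost everywhere, the argument of (iii) gives the last claim.
\end{proof}

\begin{remark}[On the hypotheses]
Exceptional parameters do occur. On $\mathbb C=\R^2$, the resolvent $H_\theta(x)=x/(1+i\theta)$ has $\sup_k|\partial_\theta x_k|$ of order $\theta^{-2}|x|$ as $\theta\to0$. Averagedness cannot be weakened to nonexpansiveness: for the rotation $H_\theta(x)=x(1+i\theta)/|1+i\theta|$, we have $|\partial_\theta x_k|=k|x|/(1+\theta^2)$.
\end{remark}

\section{Path differentiation of the selected solution}\label{sec:path}

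\subsection{Projected Jacobians converge}

Apply Proposition~\ref{prop:field} to the solution graph $Z=\{(\theta,c):F_\theta(c)=0\}$. By Sard's theorem, we may remove a closed lower-dimensional semialgebraic set from $\Theta_0$ so that every cell $\Sigma$ of $Z$ projects submersively to the parameter space over $\Theta_0$. We keep the name $\Theta_0$.

For $z=(\theta,x)\in\Theta_0\times\R^n$, let $\Sigma$ be the cell containing $\sigma(z)=(\theta,\xs(z))$. The sets
\[
E_z(e)=\{w:(e,w)\in T_{\sigma(z)}\Sigma\},\qquad e\in\R^p,
\]
are nonempty parallel affine spaces. Given $J\in\R^{n\times(p+n)}$, let $(\Pi_zJ)(e,d)$ be the orthogonal projection of $J(e,d)$ onto $E_z(e)$. Explicitly,
\[
(\Pi_zJ)(e,d)=W_ze+P_zJ(e,d),
\]
where $W_ze$ is the least-norm element of $E_z(e)$ and $P_z$ is the orthogonal projector onto $E_z(0)$.

\begin{theorem}[Calculus for the selected solution]\label{thm:path}
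Under Assumption~\ref{ass}, $\Pi_zJ_k$ converges at rate $O(k^{-\beta/2})$ for every $z\in\Theta_0\times\R^n$ and every AD sequence at $z$. Let $\J_\infty(z)$ be the closure of the set of these limits.
\begin{enumerate}
\item[(i)] The pair $(\xs,\J_\infty)$ satisfies the chain rule \eqref{eq:chain} along every absolutely continuous curve in $\Theta_0\times\R^n$.
\item[(ii)] On a dense open subset of $\Theta\times\R^n$, the map $\xs$ is path differentiable with conservative Jacobian $\J_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau_k=\sum_{i\ge k}|x_{i+1}-x_i|=O(k^{-\beta})$. Fix $m>k$ and put $\Phi=V_{m-1}\cdots V_k$. We apply Lemma~\ref{lem:transport} twice with $c=\xs(z)$, so that its right side is at most $4C\tau_k$.

First take $e=0$, a unit vector $w\in E_z(0)$, and $d_k=w$. This gives $|\Phi w-w|\le4C\tau_k$. As $\|\Phi\|\le1$,
\[
|\Phi^\top w-w|^2\le2-2\ip{w,\Phi w}\le8C\tau_k .
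\]
Hence $\|P_z(\Phi-\Id)\|\le\sqrt{8C\tau_k}$.

Next take $d_i=J_i(e,d)$ with $|(e,d)|\le1$, and $w=W_ze$. After rescaling $(e,w)$, the lemma gives
\[
d_m-d_k=(\Phi-\Id)(d_k-w)+O(\tau_k).
\]
The vectors $d_k$ are bounded by Theorem~\ref{thm:main}. Applying $P_z$, we obtain
\begin{equation}\label{eq:cauchy}
\|\Pi_zJ_m-\Pi_zJ_k\|=O(k^{-\beta/2}).
\end{equation}
This proves convergence. The estimate is uniform over AD sequences, and over compact sets of points $z$ for which $\sigma(z)$ stays in one cell.

(i) Let $z(r)=(\theta(r),x(r))$ be absolutely continuous. By Theorem~\ref{thm:main}(ii), so is $\sigma\circ z$. Its derivative is almost everywhere tangent to the cell containing $\sigma(z(r))$, because the preimage of each cell has only countably many isolated points. Thus $(\xs\circ z)'\in E_z(\theta')$ almost everywhere. By Theorem~\ref{thm:main}(iii), this vector is also a convex combination of cluster points of $J_kz'$. All these cluster points have the same projection onto $E_z(\theta')$, namely $\lim_k(\Pi_zJ_k)z'$. The chain rule follows.

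(ii) The sets $\sigma^{-1}(\Sigma)$ are finitely many locally closed sets covering $\Theta_0\times\R^n$, so the union of their interiors is dense. On each interior, $W_z$ and $P_z$ are continuous. There $z\mapsto\Pi_z\J_k(z)$ is locally bounded with closed graph. By \eqref{eq:cauchy} it converges to $\J_\infty$ locally uniformly in Hausdorff distance. Hence $\J_\infty$ has the same two properties, and it is conservative by (i).
\end{proof}

If the fixed point is unique, then $P_z=0$ and the projection alone determines the derivative. The formula is informative when solutions are not unique: automatic differentiation then computes the motion of $\xs$ along the solution set, which the graph $Z$ does not determine.

\subsection{Beyond weak convergence?}

It is natural to ask whether the unprojected Jacobians converge almost everywhere. They need not, even for the proximal point algorithm. In the example below the parameter enters through the initial point; a translation moves it into the operator.

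\begin{proposition}[Pointwise convergence can fail]\label{prop:counter}
There are a semialgebraic firmly nonexpansive map $H$ on $\R^6$ and a smooth semialgebraic curve $x_0\colon\R\to\R^6$ with the following property. The maps $x_k(\theta)=H^k(x_0(\theta))$ are smooth and converge to $0$, but for every $\theta$ the sequence $x_k'(\theta)$ stays away from $0$ and has no limit.
\end{proposition}

\begin{proof}
We let an averaged map slowly perform the iteration of a nonexpansive map, using a variant of the leapfrog homotopy of \cite{Ale}. On $\mathbb C$, put $g(z)=z^{32}/(32|z|^{31})$, $g(0)=0$, and $\mu=1-32^{-2}$. The map $g$ is onto and positively homogeneous. Polar coordinates give
\begin{equation}\label{eq:g}
|z|^2-|g(z)|^2=\mu|z|^2,\qquad |z-z'|^2-|g(z)-g(z')|^2\ge\mu(|z|-|z'|)^2 .
\end{equation}

\emph{The clock.} For $b\in\mathbb C$ with $0<|b|\le b_0$, where $b_0$ is small, put $b^+=b-(1-i)|b|b$. In the polar frame, the derivative of $b\mapsto b-b^+$ has quadratic form $|b|(2h_1^2+h_2^2-h_1h_2)\ge|b||h|^2/2$, and norm $O(|b|)$. Let $\Delta$ denote the difference of values at two points. For $|b'|\le|b|$, integration along the segment gives, with some $c>0$,
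\begin{equation}\label{eq:clock}
\ip{\Delta(b-b^+),\Delta b^+}\ge c|b|\,|\Delta b|^2 .
\end{equation}
Orbits satisfy $|b_k|\sim1/k$ and wind around $0$ infinitely often. Each half-turn divides $|b_k|$ by a factor close to $e^\pi<32$.

\emph{The map.} On $-\pi/2<\arg b<3\pi/2$, choose nonnegative $C^3$ semialgebraic functions $p,q$ of $b/|b|$ with $p^2+q^2=1$. Take $p$ nonincreasing in $\arg b$, equal to $1$ for $\arg b\le\pi/3$ and to $0$ for $\arg b\ge2\pi/3$. Set
\[
\lambda=p(b)p(b^+)+q(b)q(b^+)=1-O(|b|^2),\qquad p^+=\lambda p(b^+),\qquad q^+=\lambda q(b^+).
\]
For $-\pi/4<\arg b<5\pi/4$, define
\[
H(b,\,pz,\,qg(z))=(b^+,\,p^+z,\,q^+g(z)).
\]
When $p(b)=0$, or when $b$ is within angle $\pi/4$ of the real axis, this leaves the last two coordinates unchanged. So $H$ is well defined, and it extends consistently to the opposite sector through the symmetry $(b,z_1,z_2)\mapsto(-b,z_2,z_1)$. Restrict it to points with $|(z_1,z_2)|\le\varepsilon|b|$.

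\emph{Firm nonexpansiveness.} We check that $\ip{\Delta(\Id-H),\Delta H}\ge0$ for small $\varepsilon$. By \eqref{eq:clock}, it suffices to show that the last two coordinates contribute at least $-O(\varepsilon^2|b||\Delta b|^2)$. Their contribution is $O(\varepsilon^2|b|^3)$, which settles the case $|\Delta b|\ge|b|/2$.

Otherwise both points lie over one sector. For real $f,f',h,h'$ we have
\begin{equation}\label{eq:id}
\ip{fz-f'z',hz-h'z'}=\tfrac12(fh+f'h')|\Delta z|^2+\tfrac12\Delta(fh)\,\Delta(|z|^2)+\Delta f\,\Delta h\,\ip{z,z'}.
\end{equation}
Apply this to both coordinates. The choice of $\lambda$ gives $a:=(p-p^+)p^+=-(q-q^+)q^+\ge0$. Each of $p-p^+$, $q-q^+$ and $a$ is $|b|$ times a function of $(|b|,\arg b)$ that is $C^2$ up to $|b|=0$. Their gradients are thus $O(1)$, while those of $p^+,q^+$ are $O(1/|b|)$. So the last terms in \eqref{eq:id} are $O(\varepsilon^2|b||\Delta b|^2)$. By \eqref{eq:g}, the other terms add up to at least
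\[
\tfrac\mu2\big[(a+a')(\Delta|z|)^2+\Delta a\,\Delta(|z|^2)\big]\ge-\tfrac14(\Delta\sqrt a)^2(|z|+|z'|)^2 .
\]
Since $0\le a=O(|b|)$ and $D^2a=O(1/|b|)$, Taylor's formula gives $|\nabla a|^2=O(a/|b|)$. Hence $(\Delta\sqrt a)^2=O(|\Delta b|^2/|b|)$, as required. Therefore $2H-\Id$ is nonexpansive. It has a semialgebraic nonexpansive extension to $\R^6$ by the definable Kirszbraun theorem \cite{AF}.

\emph{The orbits.} Take $x_0=(b_0,z_0,0)$ with $z_0(\theta)=(\varepsilon b_0/32)(1+i\theta)/|1+i\theta|$. The norm of the last two coordinates is nonincreasing, and each half-turn divides it by at least $32$. So the orbit stays in the original domain and tends to $0$. After $j$ half-turns, the variable $z$ equals $\Lambda_kg^j(z_0)$, where $\Lambda_k=\prod_{i<k}\lambda(b_i)$ has a positive limit. The map $g$ preserves the speed of curves along circles centred at $0$, so $|x_k'(\theta)|=\Lambda_k|z_0'(\theta)|$. Finally, $x_k'(\theta)$ lies infinitely often in each of the last two factors of $\mathbb C^3$, so it has no limit.
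\end{proof}

\begin{remark}[The limit need not be semialgebraic]
For small $\varepsilon$, the same use of \eqref{eq:id} shows that $H(y,w)=(y/2,(1-\varepsilon y^2)w)$ is firmly nonexpansive on $[-1,1]^2$, and it extends to $\R^2$ as above. On the square its limit map is $(0,\,w\prod_{j\ge0}(1-\varepsilon4^{-j}y^2))$, which is transcendental. The regularity of $\xs$ therefore does not follow from that of semialgebraic maps.
\end{remark}

\section{Applications to splitting algorithms and hypergradients}\label{sec:appl}

\subsection{Differentiating splitting algorithms}

Write $\mathcal R_{\gamma\A_\theta}=(\Id+\gamma\A_\theta)^{-1}$.

\begin{corollary}[Monotone inclusions]\label{cor:split}
Let $\Theta$ be open and semialgebraic. Suppose that $\A_\theta,\B_\theta$ are maximal monotone and jointly semialgebraic in $(\theta,x)$, and that \eqref{eq:incl} is solvable for each $\theta\in\Theta$. Consider either of the following maps.
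\begin{enumerate}
\item[(a)] $H_\theta=\mathcal R_{\gamma\A_\theta}\circ(\Id-\gamma\B_\theta)$, where $\B_\theta$ is $\mu$-cocoercive and $0<\gamma<2\mu$.
\item[(b)] $H_\theta=\frac12\Id+\frac12(2\mathcal R_{\gamma\A_\theta}-\Id)\circ(2\mathcal R_{\gamma\B_\theta}-\Id)$, where $\gamma>0$.
\end{enumerate}
Assume that the two composed factors are locally Lipschitz in $(\theta,x)$. Then Theorems~\ref{thm:main} and~\ref{thm:path} hold, with $\J_H$ obtained by the chain rule from the Clarke Jacobians of the factors.
\end{corollary}
\begin{proof}
Both maps are semialgebraic and averaged, and have fixed points \cite{BC}. Each factor is nonexpansive in $x$, so the $x$-blocks of its Clarke Jacobian have norm at most one. Products and averages preserve this bound.
\end{proof}

In case (b), the solution of \eqref{eq:incl} is $\mathcal R_{\gamma\B_\theta}(\xs)$. The uniform Lipschitz bound and the weak convergence pass to $\mathcal R_{\gamma\B_\theta}(x_k)$, as they do to any locally Lipschitz function of $(\theta,x_k)$.

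Case (a) includes the lasso with an arbitrary design matrix. Case (b) includes the optimality systems of linear, convex quadratic, second-order cone and semidefinite programs, with $\A$ a normal cone and $\B_\theta$ affine. Their data may be any locally Lipschitz semialgebraic functions of $\theta$, and only the existence of a primal--dual solution is required.

\subsection{A consistent estimator of the hypergradient}

The projection $\Pi_z$ requires knowledge of the solution graph. Averaging over small random perturbations avoids it. Fix $x_0$ and a path differentiable loss $\varphi$, and put
\[
L_k(\theta)=\varphi(\theta,x_k(\theta,x_0)),\qquad L(\theta)=\varphi(\theta,\xs(\theta,x_0)).
\]

\begin{corollary}[Averaged backpropagation]
Under Assumption~\ref{ass}, let $\theta\in\Theta_0$. Let $u_k$ be independent random vectors with a common compactly supported $C^1$ density, and put $\eta_k=\eta/\log(k+2)$ with $\eta>0$ small enough. Let $g_k$ be the output of backpropagation for $L_k$ at $\theta+\eta_ku_k$. Almost surely, the distance from $\frac1m\sum_{k=1}^mg_k$ to the Clarke subdifferential $\partial L(\theta)$ tends to $0$. If $L$ is differentiable at $\theta$, as it is almost everywhere, these averages converge almost surely to $\nabla L(\theta)$.
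\end{corollary}
\begin{proof}
Almost surely $g_k=\nabla L_k(\theta+\eta_ku_k)$. These vectors are independent and, by Theorem~\ref{thm:main}, uniformly bounded. By the strong law of large numbers, it suffices to study their means. If $\psi$ is the density, integration by parts gives
\[
\mathbb Eg_k=-\frac1{\eta_k}\int L_k(\theta+\eta_ku)\nabla\psi(u)\,du .
\]
Replacing $L_k$ by $L$ costs $O(k^{-\beta}/\eta_k)\to0$. The resulting vector is $\mathbb E\nabla L(\theta+\eta_ku_k)$. It approaches $\partial L(\theta)$, since $\partial L$ is upper semicontinuous with convex values. At a point of differentiability, a first-order expansion of $L$ in the integral gives the limit $\nabla L(\theta)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For solvable semialgebraic monotone inclusions, and away from a lower-dimensional set of parameters, the solution selected by an averaged iteration is locally Lipschitz. Its unrolled derivatives are bounded and weakly consistent. Almost everywhere convergence of the unprojected derivatives fails in this generality.

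\paragraph{Choice of $H$} Different splittings and step sizes may select different solutions and give different cells. The conclusions hold for every choice satisfying Assumption~\ref{ass}. For generic parameters, this addresses the question of \cite{BPS} on other fixed-point formulations.

\paragraph{Choice of the domain} Strong monotonicity yields path differentiability at every parameter \cite{BPS}. Without it, $\xs$ may jump between cells, and we claim nothing across them. On $\Theta_0\times\R^n$ we have the chain rule along every curve, but we have proved that $\J_\infty$ has closed graph only on a dense open subset. We do not know whether that subset can be taken of full measure.

\appendix
\section{Appendix: proof of Proposition~\ref{prop:length}}

We compare the graph of $F$ at residual size $s$ with the graph at size $(1+\varepsilon)s$. This is inspired by the scaling argument of B\'enilan and Crandall for homogeneous operators \cite{BeC}. Semialgebraicity provides an approximate local substitute for homogeneity.

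Fix $\theta$ and write $F=F_\theta$. Given $s,\rho,\kappa>0$ and $c\in\R^n$, let $K(c)$ be the set of $\zeta\in B_\kappa$ for which some $a\in[0,2/3]$ satisfies
\begin{equation}\label{eq:scale}
\big|\ip{\zeta+a(x-c),F(y)-F(x)}+\ip{F(x),y-x}\big|\le\frac{\ip{y-x,F(y)-F(x)}}\varepsilon+\kappa s(\rho+\varepsilon)
\end{equation}
whenever $0<\varepsilon\le1/2$, $|x-c|,|y-c|\le\rho$ and $|F(x)|,|F(y)|\le s$. These constraints are closed and convex in $(\zeta,a)$, so $K(c)$ is compact and convex.

\begin{lemma}[Local scaling]\label{lem:scale}
There are $\beta\in(0,1/8]$ and a positive semialgebraic function $s_0(\theta,R)$, nonincreasing in $R$, such that the following hold for $0<s<s_0$ and $\kappa=s^{4\beta}$.
\begin{enumerate}
\item[(a)] Every $x\in B_R$ with $|F(x)|\le s$ is within distance $\kappa$ of a fixed point.
\item[(b)] For all $\rho\in[s^{2/3},1]$ and $c_1,\dots,c_N\in B_R$, there are $\zeta_i\in K(c_i)$ with $|\zeta_i-\zeta_j|\le2|c_i-c_j|+s$.
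\end{enumerate}
\end{lemma}

\begin{proof}
Both statements are semialgebraic conditions on $(\theta,R,s,\kappa)$, and they weaken as $\kappa$ increases. It suffices to prove them for fixed $\theta,R,\kappa$ and all small $s$. Indeed, the infimum of admissible $\kappa$ is then a semialgebraic function tending to $0$ with $s$. By (P2) it is eventually below $s^{4\beta}$ for a rational $\beta$ independent of $(\theta,R)$, and we take the largest valid $s_0\le1$.

Statement (a) follows from compactness. If (b) fails for arbitrarily small $s$, it fails for all small $s$ along semialgebraic curves $\rho(s),c_i(s)$. Let $a\in[0,2/3]$ be the leading exponent of $\rho$, and put $\zeta_i=sc_i'(s)=o(1)$. For small $s$ we have $|\zeta_i-\zeta_j|\le2|c_i-c_j|+s$. The first term suffices if the leading exponent of $c_i-c_j$ is at most $1$, and the second suffices otherwise. Hence, for one index $i$, which we omit, \eqref{eq:scale} fails along semialgebraic curves $x(s),y(s),\varepsilon(s)$.

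The curves $x$, $(x-c)/\rho$ and $F(x)/s$ are bounded. Put $\xi=\zeta+a(x-c)$. By (P2), $sx'=\xi+o(\rho)$, and thus $\xi=o(1)$. Also by (P2), uniformly in $|\eta|\le1/2$, the point $\tilde x=x((1+\eta)s)$ satisfies
\[
\tilde x=x+\eta\xi+|\eta|\,o(\rho)+\eta^2o(1),\qquad F(\tilde x)=(1+\eta)F(x)+|\eta|\,o(s).
\]
Expanding $\ip{y-\tilde x,F(y)-F(\tilde x)}\ge0$ gives
\[
\eta\big(\ip{\xi,F(y)-F(x)}+\ip{F(x),y-x}\big)\le\ip{y-x,F(y)-F(x)}+o(s)\big(|\eta|\rho+\eta^2\big).
\]
Taking $\eta=\pm\varepsilon$ yields \eqref{eq:scale} for small $s$, a contradiction.
\end{proof}

\begin{lemma}[Halving the residual]\label{lem:halve}
Let $(x_k)$ be an orbit in $B_R$ with $|F(x_0)|\le s<s_0(\theta,R)$, and put $t=\lceil s^{\beta-1}\rceil$. If $s$ is below a threshold depending only on $n,\nu,\beta$, then $|F(x_{2t})|\le s/2$.
\end{lemma}

\begin{proof}
Suppose not. Then $v_k=F(x_k)=x_k-x_{k+1}$ satisfies $|v_k|\le s$ for all $k$, and $|v_k|\ge s/2$ for $k\le2t$. All constants below depend only on $n,\nu,\beta$.

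Write $\av{b_k}=\frac1t\sum_{k=t}^{2t-1}b_k$ and $\Delta_hb_k=b_{k+h}-b_k$. Let $\bar h$ be the largest power of two not exceeding $s^{3\beta-1}$. Shifting the index by at most $2\bar h$ changes $\av{b_k}$ by $O(s^{2\beta}\sup|b_k|)$. For a sequence $y$ with increments $O(s)$, put $Q_y(h)=\av{\ip{\Delta_hy_k,\Delta_hx_k}}$. The parallelogram identity and one shift give, for $h\le\bar h$,
\begin{equation}\label{eq:par}
\av{\ip{\Delta_h^2y_k,\Delta_h^2x_k}}=4Q_y(h)-Q_y(2h)+O(s^{2\beta}h^2s^2).
\end{equation}

\emph{Step 1: the orbit turns at some long time scale.} By Lemma~\ref{lem:scale}(a), the orbit has diameter at most $2\kappa$. So $Q_x(h)/(hs)^2$ is at least $1/4$ at $h=1$, and is $O(s^{2\beta})$ at $h=\bar h$. Telescope over powers of two and use \eqref{eq:par}. We find $h<\bar h$ such that, with $\delta=hs\le s^{3\beta}$ and a constant $c>0$,
\begin{equation}\label{eq:turn}
\av{|\Delta_h^2x_k|^2}\ge\frac{c\,\delta^2}{\log(1/s)} .
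\end{equation}
On the other hand, $\Delta_h^2x_k=-\sum_{i,j=0}^{h-1}\Delta_1v_{k+i+j}$, and \eqref{eq:avg} gives $\nu\sum_k|\Delta_1v_k|^2\le s^2$. The left side of \eqref{eq:turn} is thus at most $h^4s^2/(\nu t)$. Hence $h^2\ge c\nu t/\log(1/s)$, and $h\ge s^{-1/3}$ for small $s$.

\emph{Step 2: gluing the local scalings.} Put $\ell=h\lceil s^{-\beta}\rceil$, $\rho=2\ell s$ and $c_j=x_{j\ell}$. Then $\ell\le t$ and $s^{2/3}\le\rho=O(s^{2\beta})$. Since $|c_i-c_j|\le\ell s|i-j|$, Lemma~\ref{lem:scale}(b) and Theorem~\ref{thm:FS} on $X=\mathbb N$ give $\zeta_j\in K(c_j)$ with $|\zeta_{j+1}-\zeta_j|=O(\ell s)$. Let $a_j\in[0,2/3]$ be associated with $\zeta_j$, and put $A_j(x)=\zeta_j+a_j(x-c_j)$. For $j\ell\le k\le(j+1)\ell$, define
\[
\xi_k=(1-\chi_k)A_j(x_k)+\chi_kA_{j+1}(x_k),\qquad\chi_k=k/\ell-j.
\]
On this block $(A_{j+1}-A_j)(x_k)=O(\ell s)$, so $\xi$ has increments $O(s)$. Also $|\xi_k|\le\kappa+\rho=O(s^{2\beta})$. If $k$ and $k+2h$ lie in the same block, then
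\[
\Delta_h^2\xi_k=\big((1-\chi_{k+h})a_j+\chi_{k+h}a_{j+1}\big)\Delta_h^2x_k+O(\delta h/\ell).
\]
The remaining indices form a fraction $O(h/\ell)=O(s^\beta)$, and at these indices $\Delta_h^2\xi_k=O(\delta)$. The sequence $y_k=x_k-\xi_k$ therefore satisfies
\begin{equation}\label{eq:lower}
\av{\ip{\Delta_h^2y_k,\Delta_h^2x_k}}\ge\tfrac13\av{|\Delta_h^2x_k|^2}-O(s^\beta\delta^2).
\end{equation}

\emph{Step 3: the left side of \eqref{eq:lower} is small.} For $|i|\le2h$, put
\[
\Gamma_{k,i}=\ip{\xi_k,v_{k+i}-v_k}+\ip{v_k,x_{k+i}-x_k}.
\]
For $k\ge t$ in the block $[j\ell,(j+1)\ell]$, both $x_k$ and $x_{k+i}$ are within distance $\rho$ of $c_j$ and of $c_{j+1}$. Take the convex combination of the two instances of \eqref{eq:scale}, with $\varepsilon=\delta s^{-2\beta}\le s^\beta$. By \eqref{eq:mono} and telescoping, $\sum_{k\ge t}\ip{x_{k+i}-x_k,v_{k+i}-v_k}=O(\delta^2)$. Consequently
\[
\av{|\Gamma_{k,i}|}=O\Big(\frac{\delta^2}{t\varepsilon}+\kappa s(\rho+\varepsilon)\Big)=O(s^\beta\delta s).
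\]
In $\av{\Gamma_{k,i}-\Gamma_{k,-i}}$, replace $\ip{\xi_k,v_{k\pm i}}$ by $\ip{\xi_{k\mp i},v_k}$. This shift costs $O((h/t)s^{2\beta}s)=O(s^\beta\delta s)$, and we obtain
\begin{equation}\label{eq:corr}
\av{\ip{y_{k+i}-y_{k-i},v_k}}=O(s^\beta\delta s)\qquad(0\le i\le2h).
\end{equation}
For $m\le2h$, write $\Delta_mx_k=-\sum_{i=0}^{m-1}v_{k+i}$ and shift each term:
\[
Q_y(m)=-\sum_{i=1}^m\av{\ip{y_{k+i}-y_{k-i+1},v_k}}+O(s^{2\beta}\delta^2).
\]
Replacing $y_{k-i+1}$ by $y_{k-i}$ costs $O(hs^2)=O(\delta^2/h)=O(s^{1/3}\delta^2)$. So \eqref{eq:corr} gives $Q_y(m)=O(s^\beta\delta^2)$. By \eqref{eq:par} and \eqref{eq:lower}, $\av{|\Delta_h^2x_k|^2}=O(s^\beta\delta^2)$. This contradicts \eqref{eq:turn} for small $s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
Choose $\nu(\theta)$ and a fixed point $\bar x(\theta)$ semialgebraically. By cell decomposition, Lemma~\ref{lem:generic} and induction on dimension, partition $\Theta$ into cells on which $\nu$ and $\bar x$ are continuous and every $1/s_0(\cdot,R)$ is locally bounded.

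Orbits starting in a compact $Q\subset S\times\R^n$ stay in one ball, and Lemma~\ref{lem:halve} applies to all of them for $s$ up to a common $s_1>0$. Since $\nu\sum_k|v_k|^2\le|x_0-\bar x|^2$, their residuals fall below $s_1$ after a uniformly bounded number of steps. Repeated halving then brings them below $s=2^{-j}s_1$ within $O(s^{\beta-1})$ steps. Thus, uniformly on $Q$,
\[
|v_k|=O\big((k+1)^{-1/(1-\beta)}\big)=O\big((k+1)^{-1-\beta}\big).\qedhere
\]
\end{proof}

\end{document}
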